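# Optimal Model Averaging for Logistic Regression and Logistic Mixed-Effects Models with Dimension Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study model averaging for binary responses under the in-sample Kullback–Leibler (KL) loss when the number of covariates is as large as a constant multiple of the sample size $n$. The observations are iid, and the covariates are sub-Gaussian with an otherwise unknown distribution. The true logit is linear in the full set of covariates, with a coefficient vector that has bounded norm but need not be sparse. The candidates are likelihood fits constrained to a fixed ball, and all may be misspecified. For any $e^{o(n)}$ candidates, we construct weights whose loss is within $o_p(n)$ of the smallest possible. They are therefore asymptotically optimal when that loss has order $n$. The limit on the number of candidates is sharp. For any number of candidates, including all subsets, we choose the tuning parameter in the criterion of Zhang, Yu, Zou, and Liang (2016) optimally to the same accuracy. We also show that this criterion can miss the best loss by an arbitrarily large factor for every value of its tuning parameter. The optimality results extend to nested or crossed random effects with bounded average cluster size, provided that cluster labels are iid, no label is much likelier than average, and the effects have bounded mean square. The guarantees are asymptotic, and the rates obtained are very slow.

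**KEYWORDS** Asymptotic optimality; Crossed random effects; Kullback–Leibler loss; Proportional asymptotics; Tuning parameter

## 1. Introduction

Frequentist model averaging combines several fitted models with weights chosen from the data. Its standard guarantee is asymptotic optimality: to first order, the chosen weights do as well as the infeasible best weights. For least squares, this guarantee rests on the Mallows unbiased estimator of risk and is now well understood (Hansen 2007; Wan, Zhang, and Zou 2010; Bellec 2018; Peng 2025).

Zhang, Yu, Zou, and Liang (2016), hereafter ZYZL, brought the theory to generalized linear and mixed-effects models. They penalize the likelihood of the averaged fit by $\lambda_n$ times the average model size. Their theorems treat a fixed number of candidates. When the best loss has order $n$, they require $k=o(n^{1/2})$ covariates, and for mixed models they require all cluster sizes to diverge. ZYZL leave two questions open: how to handle a growing number of candidates, and how to choose $\lambda_n$. Later work uses cross-validation (Ando and Li 2017; Yu, Zhang, and Liang 2025) or averages Lasso fits (arXiv:2612.20667). We know of no optimality result for ZYZL's loss with binary responses, dense signals, and candidates whose size is proportional to $n$.

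This article answers both questions in that regime, where overfitting affects the loss at first order. There are two obstacles.

First, a good penalty must estimate the optimism $\sum_i(y_i-\mu_i)\widehat\theta_i$, where the $\mu_i$ are the true probabilities and the $\widehat\theta_i$ are the fitted logits. For binary responses its expectation has in general no unbiased estimator, and the usual remedy is to plug in an estimate of $\mu_i$ (Efron 2004; Saefken et al. 2014; see also Chen and Lei 2025). Without sparsity, no consistent estimate is available when $k$ is proportional to $n$. Cross-validation remains accurate in this regime (Rad and Maleki 2020), but it estimates the loss at new covariate values, which is now a different target. Even for least squares with Gaussian covariates and unit noise, the two risks per observation are $k/n$ and $k/(n-k-1)$.

Second, choosing $\lambda_n$ means assessing an estimator that has been optimized over as many as $2^k$ models. These are too many for a union bound.

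We overcome the first obstacle by estimating only the inner products of the true probabilities with the fitted vectors. Gradient descent on the *population* risk approaches the true probabilities at a rate free of the dimension. If the link is replaced by polynomials, every iterate can be estimated without bias from products of independent estimators. The result is very noisy at each observation, but the noise is nearly orthogonal to any $e^{o(n)}$ vectors computed from other observations. For the second obstacle, we show that ZYZL's estimator barely changes when $o(n)$ observations are deleted, however many models it averages.

Polynomial approximation followed by unbiased estimation is a classical device (Lepski, Nemirovski, and Spokoiny 1999). Related constructions are the higher-order estimators of Robins et al. (2008) and the unbiased gradients of Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011). Closest to ours is the work of Kong and Valiant (2018), who estimate the accuracy of the best linear predictor without learning it. Their result for logistic models assumes Gaussian covariates. The corrections of Sur and Candès (2019) and Bellec (2022), and the moment estimators of Chen, Liu, and Mukherjee (2024), also rest on Gaussian identities or their universality. Our construction uses no such identity, so it also covers cluster indicators. The deletion argument is of the type used by Bousquet and Elisseeff (2002).

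Section 2 defines the estimators and the weight choice. Section 3 establishes asymptotic optimality, and Section 4 treats the tuning parameter. Section 5 covers mixed-effects models. Section 6 shows that two of the conditions cannot be dropped, and Section 7 concludes. The Appendices contain the assumptions and proofs.

## 2. Model Averaging Estimation and Weight Choice

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid copies of $(x,y)\in\mathbb R^k\times\{0,1\}$, whose law may change with $n$. Write $\mu(x)=P(y=1\mid x)$, $\mu_i=\mu(x_i)$, $X=(x_1,\dots,x_n)^{\mathrm T}$, and $b(t)=\log(1+e^t)$. The Euclidean and operator norms are written $\|\cdot\|$, and the $\ell_1$ norm is written $|\cdot|_1$. For $\theta\in\mathbb R^n$, put

$$
L(\theta)=\sum_{i=1}^n\{b(\theta_i)-y_i\theta_i\},\qquad J(\theta)=\sum_{i=1}^n\{b(\theta_i)-\mu_i\theta_i\}.
$$

There are $S$ candidates. The $s$th uses $k_s$ of the covariates and a fixed continuous convex penalty $\mathrm{pen}_s$, which may be zero. For a constant $R$, its estimator is

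$$
\widehat\beta_{(s)}\in\operatorname{argmin}\{L(X\beta)+\mathrm{pen}_s(\beta):\ \beta\text{ is supported on model }s,\ \|\beta\|\le R\}. \tag{1}
$$

The constraint keeps the estimator defined when the data are separated. With no penalty, (1) is the ordinary maximum likelihood estimator (MLE) whenever the latter exists and has norm at most $R$.

For $w$ in the simplex $\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, let $\widehat\beta(w)=\sum_sw_s\widehat\beta_{(s)}$. Writing $\mathrm{kl}$ for the KL divergence between Bernoulli laws, the loss used by ZYZL is

$$
\mathrm{KL}(w)=2\sum_{i=1}^n\mathrm{kl}\big[\mu_i,\,b'\{x_i^{\mathrm T}\widehat\beta(w)\}\big]=2J\{X\widehat\beta(w)\}+\text{a term free of }w. \tag{2}
$$

Their weights $\widehat w_\lambda$ minimize

$$
\mathcal G_\lambda(w)=2L\{X\widehat\beta(w)\}+\lambda\sum_{s=1}^Sw_sk_s. \tag{3}
$$

Since $L$ is strictly convex, the fitted vectors do not depend on which minimizers are taken in (1) and (3).

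### 2.1. Surrogate Probabilities

Fix an integer $T\ge2$. Lemma A.1 supplies polynomials $p_0,\dots,p_T$ that approximate $b'$ and depend only on $T$. Let $Q\ge2$ bound their degrees. If $p_t(z)=\sum_{q=0}^Qc_{tq}z^q$, define for vectors $v_1,\dots,v_Q\in\mathbb R^k$

$$
p_t[x;v]=\sum_{q=0}^Qc_{tq}\prod_{l=1}^qx^{\mathrm T}v_l .
$$

If the $v_l$ are independent with common mean $\gamma$, then $p_t[x;v]$ has mean $p_t(x^{\mathrm T}\gamma)$.

Set aside the last $\lfloor n/T\rfloor$ observations. The others form the *main sample*, indexed by $I$. From the observations set aside, form disjoint batches of size $r=\lfloor n/(TQ^{T+1})\rfloor$.

The estimator of order zero is $\widetilde\gamma_0=0$. An estimator of order $t+1$ uses $Q$ estimators $v_1,\dots,v_Q$ of order $t$, built from disjoint sets of batches, and one new batch $\mathcal B$:

$$
\widetilde\gamma_{t+1}=v_1+\frac1r\sum_{j\in\mathcal B}x_j\{y_j-p_t[x_j;v]\}. \tag{4}
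$$

Finally, take $Q$ estimators $v_1,\dots,v_Q$ of order $T$, again from disjoint sets of batches, and define

$$
\widetilde\mu_i=p_T[x_i;v],\qquad i\in I. \tag{5}
$$

At most $Q^{T+1}$ batches are used, each of them once.

### 2.2. Weight Choice

Let $L_I$ and $J_I$ denote the sums $L$ and $J$ restricted to $I$. Let $\check\beta_{(s)}$ be (1) computed from the main sample, and let $\check\beta(w)=\sum_sw_s\check\beta_{(s)}$. Our criterion is

$$
\mathcal C(w)=2L_I\{X\check\beta(w)\}+2\sum_{s=1}^Sw_s\widehat d_s,\qquad \widehat d_s=\sum_{i\in I}(y_i-\widetilde\mu_i)\,x_i^{\mathrm T}\check\beta_{(s)}. \tag{6}
$$

It is convex and has the form of (3), with $\lambda k_s$ replaced by $2\widehat d_s$. Let $\widehat w$ minimize $\mathcal C$ over $\mathcal W$. The proposed estimator is $\widehat\beta(\widehat w)$, which averages the fits from the *whole* sample.

## 3. Asymptotic Optimality

Condition C.1 in Appendix A.1 concerns the design. It allows $k\le\kappa n$ for any constant $\kappa$. Theorem 5 shows that it covers all sub-Gaussian covariate vectors, whether discrete, dependent, or collinear. For a constant $R_0$, which the procedure does not use, put

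$$
\Delta_n=\inf_{\|\beta\|\le R_0}E\,\mathrm{kl}\{\mu(x),b'(x^{\mathrm T}\beta)\}.
$$

Thus $\Delta_n=0$ if the logistic model on all $k$ covariates is correct with coefficient norm at most $R_0$. That model need not be a candidate.

**Theorem 1.** Assume the design Condition C.1, $r\ge1$, and $\log(2S)\le n$. Let $a_1,\dots,a_S\in\mathbb R^I$ be arbitrary functions of the main sample with $n^{-1}\sum_{i\in I}|a_{si}|^{3/2}\le1$. Then

$$
E\max_{s\le S}\Big|\frac1n\sum_{i\in I}a_{si}(\widetilde\mu_i-\mu_i)\Big|\le\Big(\Delta_n+\frac{R_0^2}T\Big)^{1/3}+\frac1T+C_T\Big\{\frac{\log(2S)}n\Big\}^{c_T}, \tag{7}
$$

where $C_T<\infty$ and $c_T>0$ depend only on $T$ and $\kappa$.

Call $T=T_n$ *admissible for* $S=S_n$ if $T_n\to\infty$, $r\ge1$ eventually, and the last term of (7) tends to zero. When $\log S=o(n)$, every sufficiently slowly diverging sequence is admissible. The choice depends on the law of the data only through $\kappa$.

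**Theorem 2.** Assume Conditions C.1–C.3: the design condition holds, either $\Delta_n\to0$ or all candidates have $o(n)$ covariates, and $\log S=o(n)$. If $T_n$ is admissible for $S$, then

$$
\mathrm{KL}(\widehat w)=\inf_{w\in\mathcal W}\mathrm{KL}(w)+o_p(n). \tag{8}
$$

If also $n/\inf_w\mathrm{KL}(w)=O_p(1)$, then $\mathrm{KL}(\widehat w)/\inf_w\mathrm{KL}(w)\to1$ in probability.

The benchmark in (8) is the best weight vector for the realized sample, applied to the full-sample fits. When $\Delta_n\to0$, the candidates may have more covariates than there are observations.

*Remark 1.* The list of candidates may be chosen from the main sample by any screening rule, with $S$ a nonrandom bound on its length. The proof is unchanged, and the infimum in (8) is then over the screened list.

*Remark 2.* Theorem 1 does not assert that any single $\widetilde\mu_i$ is accurate, and $\widetilde\mu_i$ may lie far outside $[0,1]$. It has uses beyond averaging. For a Lipschitz function $g$ on $[0,1]$, let the last polynomial $p_T$ approximate $g\circ b'$ instead of $b'$. The same proof with $a_{1i}=1$ shows that the average of (5) consistently estimates $E\,g\{\mu(x)\}$, given C.1, $\Delta_n\to0$, and an admissible $T_n$. The Bayes classification error is one such quantity.

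## 4. Choice of the Tuning Parameter

Let $\check w_\lambda$ minimize $2L_I\{X\check\beta(w)\}+\lambda\sum_sw_sk_s$, the main-sample version of (3). Define

$$
\Lambda_n=\{0\}\cup\{e^{j/\log n}:j\in\mathbb Z,\ |j|\le2\log^2n\},\qquad \widehat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda_n}\mathcal C(\check w_\lambda).
$$

**Theorem 3.** Assume Conditions C.1 and C.2: the design condition holds, and either $\Delta_n\to0$ or all candidates have $o(n)$ covariates. Let $T_n$ be admissible for $|\Lambda_n|$. Then, for any number of candidates,

$$
\mathrm{KL}(\widehat w_{\widehat\lambda})=\inf_{\lambda\ge0}\mathrm{KL}(\widehat w_\lambda)+o_p(n). \tag{9}
$$

In particular, $\widehat\lambda$ does as well as the better of $\lambda=2$ and $\lambda=\log n$, up to $o_p(n)$, even when all $2^k$ subsets are averaged. The next result shows that the benchmark in (9) can be much worse than the one in (8).

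**Theorem 4.** There is a universal constant $c_0>0$ with the following property. For every $\varepsilon>0$, there are logistic models with $x\sim N(0,I_k)$, $k\le3n/4$, and a true coefficient vector of norm one, together with three unpenalized candidates and a constant $R$, such that with probability tending to one the three estimators are ordinary MLEs and

$$
\inf_{w\in\mathcal W}\mathrm{KL}(w)\le\varepsilon n,\qquad\inf_{\lambda\ge0}\mathrm{KL}(\widehat w_\lambda)\ge c_0n .
$$

So in this regime a penalty proportional to model size can fail even when $\lambda$ is chosen with knowledge of the truth. In the same example, our weights have loss at most $\{\varepsilon+o_p(1)\}n$.

*Remark 3.* A short calculation shows why the factor 2 loses its special role. Let $x\sim N(0,I_k)$, $k<n$, and $\mu(x)=b'(x^{\mathrm T}\beta)$ with $\beta\ne0$. Let $\widehat\beta$ be the unpenalized estimator (1) on all covariates. Rotational symmetry gives $E\widehat\beta=\alpha\beta$, where $\alpha$ depends on $\beta$ only through $\|\beta\|$. Differentiating in a direction $u\perp\beta$ gives $E\{\widehat\beta\,(y-\mu)^{\mathrm T}Xu\}=\alpha u$. Summing over an orthonormal basis, and bounding the term along $\beta$ by Cauchy–Schwarz,

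$$
\big|E\{(y-\mu)^{\mathrm T}X\widehat\beta\}-(k-1)\alpha\big|\le Rn^{1/2}/2 .
$$

When $k$ is proportional to $n$, the unbiased penalty factor is therefore about $2\alpha$. Here $\alpha$ is the inflation factor studied by Sur and Candès (2019), which varies with $k/n$.

## 5. Extension to Logistic Mixed-Effects Models

Let an observation carry fixed-effects covariates $x^{(0)}$ and a fixed number $d\ge0$ of random-effects terms. Term $l$ has a cluster label $g_l\in\{1,\dots,m_l\}$ and a bounded covariate $z_l$, equal to one for a random intercept. The logit is modeled as

$$
x^{(0)\mathrm T}\beta^{(0)}+\sum_{l=1}^dz_l\,\alpha_{l,g_l}. \tag{10}
$$

The groupings may be identical, nested, or crossed. We condition on the random effects, so that (2) is ZYZL's conditional KL loss. With $e_j$ denoting a coordinate vector, set

$$
x=c\,\big(x^{(0)},\ m_1^{1/2}z_1e_{g_1},\ \dots,\ m_d^{1/2}z_de_{g_d}\big) \tag{11}
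$$

for a constant $c>0$. Then (10) equals $x^{\mathrm T}\beta$, where

$$
c^2\|\beta\|^2=\|\beta^{(0)}\|^2+\sum_{l=1}^d\frac1{m_l}\sum_{j=1}^{m_l}\alpha_{lj}^2. \tag{12}
$$

A quadratic penalty on the $\alpha_{lj}$ in (1) gives the usual penalized likelihood predictors, constrained to a ball.

**Theorem 5.** Assume Condition C.4: given the random effects, the observations are iid, $x^{(0)}$ is sub-Gaussian of dimension $O(n)$, the $z_l$ are bounded, $m_l=O(n)$, and each label has probability $O(1/m_l)$. For a sufficiently small $c$ and a sufficiently large $\kappa$, both depending only on the constants in C.4, Theorems 2 and 3 hold for (11) with C.4 in place of C.1. Condition C.2 holds if the true logit has the form (10) with (12) bounded.

The case $d=0$ is logistic regression with sub-Gaussian covariates. For $d\ge1$, the average cluster size $n/m_l$ may stay bounded. No distribution is assumed for the effects, and they may be related to the covariates.

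*Remark 4.* Random sampling of the labels matters. If every cluster has exactly $\ell$ members and there are no covariates, the data identify only the first $\ell$ moments of the cluster probabilities (Robbins 1956). Yet if $a_i$ is the product of the responses in the cluster of $i$, then $n^{-1}\sum_ia_i\mu_i$ approximates the next moment. So Theorem 1 has no analogue for that design.

## 6. Limits of Optimal Weight Choice

**Theorem 6.** Let $x\sim N(0,I_k)$ with $k\le n/2$, let $R\ge2$, and let the candidates be unpenalized.

(a) For every $\varepsilon>0$, there are candidate lists with $\log S\le\varepsilon n$ for which every data-based weight choice violates (8) along some sequence of true logistic models with coefficient norm at most one.

(b) There are lists of two candidates for which every data-based weight choice violates (8) along some sequence of regression functions with values in $[1/4,3/4]$.

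Part (a) shows that Condition C.3 is sharp. It parallels the all-subset lower bounds for least squares in Peng (2025). Part (b) shows that Condition C.2 cannot be omitted, whatever method is used.

## 7. Concluding Remarks

Under the conditions above, optimal weights and an optimal tuning parameter can be found to accuracy $o_p(n)$ without estimating the true probabilities consistently. This holds with more covariates than observations and with bounded average cluster sizes.

The results establish what is attainable, and they do not yet give a practical algorithm. The constants $C_T$ grow extremely fast, so $T_n$ must diverge very slowly, and we report no numerical study. The theorems give no loss ratio when the best loss is $o(n)$, and they do not cover unbounded responses. The best rate in (8), and a procedure that attains it, remain open.

## Appendices

### A.1. Assumptions

All limits are taken as $n\to\infty$.

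**Condition C.1.** For a constant $\kappa\ge1$, we have $k\le\kappa n$ and:

(i) $\|x\|^2\le\kappa n$ almost surely, and $E(u^{\mathrm T}x)^2\le1$ for all unit vectors $u$;

(ii) $E\exp\{(u^{\mathrm T}x)^2\}\le2$ whenever $u=E\{xf(x)\}$ with $|f|\le1$;

(iii) $EW\le\kappa$, where $W=\sup_{\|u\|\le1}n^{-1}\sum_{i=1}^n|u^{\mathrm T}x_i|^{3/2}$.

**Condition C.2.** Either (a) $\Delta_n\to0$, or (b) $\max_sk_s\le\bar k_n$ for a nonrandom $\bar k_n=o(n)$.

**Condition C.3.** $\log S=o(n)$.

**Condition C.4.** Given the random effects, the observations are iid, and the following hold for a constant $K\ge1$. The vector $x^{(0)}$ has dimension $p\le Kn$, and $E\exp\{(u^{\mathrm T}x^{(0)})^2/K^2\}\le2$ for all unit $u$. For each $l$, we have $m_l\le Kn$, $|z_l|\le K$, and $\max_jP(g_l=j)\le K/m_l$.

The unit constants in C.1 are a normalization, obtained by rescaling $x$. No lower bound on the eigenvalues of $E(xx^{\mathrm T})$ is imposed.

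### A.2. Proof of Theorem 1

Here $\|f\|_q$ is the $L^q$ norm under the law $P$ of one observation. Define $\mathcal Kf(x)=x^{\mathrm T}E\{x'f(x',y')\}$, where $(x',y')\sim P$. By C.1(i), $\|E(xf)\|\le\|f\|_2$ and $\|\mathcal Kf\|_2\le\|f\|_2$. By C.1(ii), $\|\mathcal Kf\|_{2q}\le C_q\|f\|_\infty$. Riesz–Thorin interpolation gives

$$
\|\mathcal Kf\|_q\le C_q\|f\|_{2q},\qquad q\ge1. \tag{A.1}
$$

**Step 1: Population gradient descent.** The function $\mathcal R(\beta)=E\,\mathrm{kl}\{\mu(x),b'(x^{\mathrm T}\beta)\}$ is convex and nonnegative, and $\mathcal R(0)\le\log2$. Its gradient is $E[x\{b'(x^{\mathrm T}\beta)-y\}]$, and its Hessian has eigenvalues in $[0,1/4]$. Set $\gamma_0^\circ=0$ and $\gamma_{t+1}^\circ=\gamma_t^\circ-\nabla\mathcal R(\gamma_t^\circ)$. Smoothness and then convexity give, for every $\beta$,

$$
\mathcal R(\gamma_{t+1}^\circ)\le\mathcal R(\gamma_t^\circ)-\tfrac12\|\nabla\mathcal R(\gamma_t^\circ)\|^2\le\mathcal R(\beta)+\tfrac12\big(\|\gamma_t^\circ-\beta\|^2-\|\gamma_{t+1}^\circ-\beta\|^2\big).
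$$

Summing over $t<T$ yields $\mathcal R(\gamma_T^\circ)\le\mathcal R(\beta)+\|\beta\|^2/(2T)$ and $\sum_{t<T}\|\nabla\mathcal R(\gamma_t^\circ)\|^2\le2$. The update map is nonexpansive, so the gradient norms are nonincreasing. Put $e(x)=b'(x^{\mathrm T}\gamma_T^\circ)-\mu(x)$. Using Pinsker's inequality for the second bound, we obtain

$$
|e|\le1,\qquad\|e\|_2^2\le\Delta_n+R_0^2/T,\qquad\|E\{x\,e(x)\}\|^2\le2/T. \tag{A.2}
$$

**Step 2: The polynomials.** Given polynomials $p_t$, set $\gamma_0=0$ and $\gamma_{t+1}=\gamma_t+E[x\{y-p_t(x^{\mathrm T}\gamma_t)\}]$. Write $\vartheta_t=x^{\mathrm T}\gamma_t$ and $\vartheta_t^\circ=x^{\mathrm T}\gamma_t^\circ$.

**Lemma A.1.** For every $t\ge0$, $q\ge1$, and $\varepsilon>0$, there are polynomials $p_0,\dots,p_t$, depending only on $(t,q,\varepsilon)$, such that under C.1

$$
\|\vartheta_t-\vartheta_t^\circ\|_q\le\varepsilon,\qquad\|p_t(\vartheta_t)-b'(\vartheta_t^\circ)\|_q\le\varepsilon .
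$$

*Proof.* For $t=0$, take $p_0=1/2$. Let $t\ge1$. Since $\gamma_t^\circ=tE\{xf(x)\}$ with $|f|\le1$, C.1(ii) gives $E\exp\{(\vartheta_t^\circ/t)^2\}\le2$.

Every bounded continuous function can be approximated by polynomials, uniformly on $\mathbb R$, after multiplication by a Gaussian weight (see Lubinsky 2007). So choose $p_t$ with $|p_t(z)-b'(z)|\le(\varepsilon/4)\exp\{z^2/(qt^2)\}$ for all $z$. Then $\|p_t(\vartheta_t^\circ)-b'(\vartheta_t^\circ)\|_q\le\varepsilon/2$.

Let $D\ge1$ bound the degree of $p_t$. We have $|p_t(z)-p_t(z')|\le C|z-z'|(1+|z|+|z'|)^{D-1}$. By Hölder's inequality, there is $\varepsilon'\in(0,\varepsilon]$, depending only on $(t,q,\varepsilon)$, such that $\|\vartheta_t-\vartheta_t^\circ\|_{qD}\le\varepsilon'$ implies $\|p_t(\vartheta_t)-p_t(\vartheta_t^\circ)\|_q\le\varepsilon/2$. Finally,

$$
\vartheta_t-\vartheta_t^\circ=\vartheta_{t-1}-\vartheta_{t-1}^\circ-\mathcal K\{p_{t-1}(\vartheta_{t-1})-b'(\vartheta_{t-1}^\circ)\}.
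$$

By (A.1), the required bound follows from the lemma for $t-1$, with exponent $2qD$ and a small enough tolerance. ∎

Section 2.1 uses the polynomials for $(t,q,\varepsilon)=(T,3,1/T)$. In the rest of this proof, constants may depend on $T$, $\kappa$, and the order of the moment considered. Note that $n/r\le2TQ^{T+1}$.

**Step 3: Moments.** Let $x$ be independent of the batches. We claim that

$$
E|x^{\mathrm T}\widetilde\gamma_t|^q+\|\vartheta_t\|_q^q\le C\qquad\text{for all }q\ge2,\ t\le T. \tag{A.3}
$$

For $\vartheta_t$, this follows from (A.1) by induction. Suppose that it holds for $\widetilde\gamma_t$. In (4), put

$$
\rho(x,y)=y-p_t[x;v],\qquad\zeta=\frac1r\sum_{j\in\mathcal B}x_j\rho(x_j,y_j)-E(x\rho\mid v).
$$

Then $x^{\mathrm T}\widetilde\gamma_{t+1}=x^{\mathrm T}v_1+\mathcal K\rho(x)+x^{\mathrm T}\zeta$. By Hölder's inequality, every moment of $\rho$ is bounded. By (A.1), the same holds for $\mathcal K\rho(x)$.

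For the last term, let $\pi(x,x')=(x^{\mathrm T}x')^2/(\kappa n)$. By C.1(i), this symmetric kernel integrates to at most one in each argument, and $|x^{\mathrm T}x'|\le\kappa n$. Write $\rho'=\rho(x',y')$, and let $E'$ denote expectation over $(x',y')$. Rosenthal's and Jensen's inequalities give

$$
\begin{aligned}
E(|x^{\mathrm T}\zeta|^q\mid x,v)&\le C\big[r^{-1}E'\{(x^{\mathrm T}x')^2\rho'^2\}\big]^{q/2}+Cr^{1-q}E'|x^{\mathrm T}x'\rho'|^q\\
&\le C\{(\kappa n/r)^{q/2}+(\kappa n/r)^{q-1}\}\,E'\{\pi(x,x')|\rho'|^q\}.
\end{aligned}
$$

Integrating over $x$ and $v$ proves (A.3).

**Step 4: Two bounds in a weak norm.** For a random vector $\xi\in\mathbb R^k$, define

$$
N(\xi)=\sup E\max_{s\le S}|u_s^{\mathrm T}\xi|,
$$

where the supremum is over nonrandom $u_1,\dots,u_S$ in the unit ball. This is a seminorm. If $U_1,\dots,U_S$ are jointly independent of $\xi$, conditioning on them gives

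$$
E\max_s|U_s^{\mathrm T}\xi|\le N(\xi)\,E\max_s\|U_s\|. \tag{A.4}
$$

For $B\ge1$, write $z^{[B]}=z\,1\{|z|\le B\}$. For real $a,h,g$, Young's inequality gives

$$
|ah-a^{[B]}h^{[B]}|\,|g|\le B^{-1/4}\big(|a|^{5/4}|hg|+|a||h^2g|\big)\le B^{-1/4}\big(2|a|^{3/2}+|hg|^6+|h^2g|^3\big). \tag{A.5}
$$

The first bound concerns $\zeta$. Apply (A.5) with $a=u_s^{\mathrm T}x$, $h=\rho$, and $g=1$. Given $v$, the truncated summands are iid and bounded by $B^2$, so Hoeffding's maximal inequality applies. The remainder is controlled by C.1(iii) under the batch average and by C.1(i) under $P$. Hence

$$
N(\zeta)\le B^2\{2\log(2S)/r\}^{1/2}+4B^{-1/4}(\kappa n/r+E\rho^6). \tag{A.6}
$$

This holds for any $r$ of the observations and any function $\rho$ independent of them.

For the second bound, let $\nu$ be either $P$ or the measure with mass $1/n$ on each observation in $I$. Let $a_1,\dots,a_S$ satisfy $\int|a_s|^{3/2}d\nu\le1$. Let $v_1,\dots,v_Q$ be independent copies of $\widetilde\gamma_t$, independent of $\nu$ and the $a_s$. We show that

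$$
E\max_s\Big|\int a_s\{p_t[x;v]-p_t(\vartheta_t)\}\,d\nu\Big|\le C\{B^2N(\widetilde\gamma_t-\gamma_t)+B^{-1/4}\}. \tag{A.7}
$$

Telescoping each product gives

$$
p_t[x;v]-p_t(\vartheta_t)=\sum_{l=1}^Qh_l(x)\,x^{\mathrm T}(v_l-\gamma_t),\qquad h_l(x)=\sum_{q=l}^Qc_{tq}\,\vartheta_t^{\,l-1}\prod_{l<j\le q}x^{\mathrm T}v_j .
$$

Fix $l$, and apply (A.5) with $a=a_s$, $h=h_l$, and $g=x^{\mathrm T}(v_l-\gamma_t)$. By (A.3), the maximum over $s$ of the integrated remainder has expectation at most $CB^{-1/4}$.

The truncated part is $U_s^{\mathrm T}(v_l-\gamma_t)$, where $U_s=\int a_s^{[B]}h_l^{[B]}x\,d\nu$. Since $h_l$ does not involve $v_l$, the $U_s$ are independent of $v_l$. Also $\|U_s\|\le B^2$ when $\nu=P$, and $\|U_s\|\le B^2W^{2/3}$ otherwise. Now (A.4) proves (A.7).

**Step 5: Conclusion.** Let $\delta=\log(2S)/n\le1$. We show by induction that $N(\widetilde\gamma_t-\gamma_t)\le C\delta^{c}$ for some $c>0$ depending on $t$. The case $t=0$ is trivial. By (4),

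$$
\widetilde\gamma_{t+1}-\gamma_{t+1}=(v_1-\gamma_t)+\zeta-\int x\{p_t[x;v]-p_t(\vartheta_t)\}\,dP .
$$

Bound the second term by (A.6) with $B=\delta^{-1/6}$. Bound the third by (A.7) with $a_s=u_s^{\mathrm T}x$ and $B=\delta^{-c/3}$. Each bound is a constant times a positive power of $\delta$, which completes the induction.

Now apply (A.7) once more, with $t=T$ and the main sample. By Hölder's inequality and Lemma A.1, replacing $p_T(\vartheta_T)$ by $b'(\vartheta_T^\circ)$ costs at most $1/T$. Thus

$$
E\max_s\Big|\frac1n\sum_{i\in I}a_{si}\{\widetilde\mu_i-\mu_i-e(x_i)\}\Big|\le\frac1T+C_T\delta^{c_T}. \tag{A.8}
$$

Finally, $E\max_s|n^{-1}\sum_{i\in I}a_{si}e(x_i)|\le\|e\|_3\le\|e\|_2^{2/3}$, and (A.2) gives (7). ∎

### A.3. Proof of Theorem 2

Fix $M\ge1$ and work on the event $\{R^{3/2}W\le M\}$. By C.1(iii), its probability is as close to one as we like when $M$ is large. On this event, every $\theta=X\beta$ with $\|\beta\|\le R$ satisfies $\sum_i|\theta_i|^{3/2}\le Mn$. Define

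$$
D(\theta',\theta)=\sum_{i=1}^n\{b(\theta_i')-b(\theta_i)-b'(\theta_i)(\theta_i'-\theta_i)\}.
$$

For two such vectors,

$$
D(\theta',\theta)\le\varepsilon n\quad\Longrightarrow\quad\frac{|\theta'-\theta|_1}n\le\omega(\varepsilon):=\inf_{\tau>0}\Big[\Big\{\frac{2\varepsilon}{b''(\tau)}\Big\}^{1/2}+\frac{4M}{\tau^{1/2}}\Big]. \tag{A.9}
$$

Indeed, where $\max(|\theta_i|,|\theta_i'|)\le\tau$, the $i$th term of $D$ is at least $b''(\tau)(\theta_i'-\theta_i)^2/2$. Elsewhere, $|\theta_i'-\theta_i|\le2\tau^{-1/2}(|\theta_i|^{3/2}+|\theta_i'|^{3/2})$. Clearly $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Each term of $L$ or $J$ lies in $[0,\log2+|\theta_i|]$. By Hölder's inequality, the observations outside $I$ contribute at most $\varepsilon_nn$, where $\varepsilon_n=T_n^{-1}+M^{2/3}T_n^{-1/3}\to0$. Hence $\check\beta_{(s)}$ minimizes the full-sample objective in (1) to within $\varepsilon_nn$.

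The first-order condition for $\widehat\beta_{(s)}$ shows that this excess is at least $D(X\check\beta_{(s)},X\widehat\beta_{(s)})$. So (A.9) applies to every $s$, and therefore $|X\{\check\beta(w)-\widehat\beta(w)\}|_1\le n\omega(\varepsilon_n)$ for every $w$. Both $L$ and $J$ are 1-Lipschitz in the $\ell_1$ norm. Consequently,

$$
\sup_w\big|J\{X\widehat\beta(w)\}-J_I\{X\check\beta(w)\}\big|\le n\{\varepsilon_n+\omega(\varepsilon_n)\}, \tag{A.10}
$$

and the same holds for $L$. This bound does not involve $S$.

Next, (6) gives

$$
\mathcal C(w)-2J_I\{X\check\beta(w)\}=-2\sum_{i\in I}(\widetilde\mu_i-\mu_i)\,x_i^{\mathrm T}\check\beta(w). \tag{A.11}
$$

This is linear in $w$, so it suffices to bound it at the vertices of $\mathcal W$. Take $a_{si}=M^{-2/3}x_i^{\mathrm T}\check\beta_{(s)}$, and replace $a_s$ by zero if it violates the constraint in Theorem 1. No replacement occurs on our event. Under C.2(a), Theorem 1 shows that (A.11) is $o_p(n)$ uniformly in $w$.

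Under C.2(b), use (A.8) instead. It remains to show that $n^{-1}\sum_{i\in I}e(x_i)\,u^{\mathrm T}x_i=o_p(1)$, uniformly over unit vectors $u$ with at most $\bar k_n$ nonzero entries. By (A.2), the mean is at most $(2/T_n)^{1/2}$ in absolute value. The centered supremum is at most twice the maximum over a union of $1/2$-nets, one for each support. We may assume $\bar k_n\le k$, so this union has at most $\binom{k}{\bar k_n}5^{\bar k_n}=e^{o(n)}$ points. Apply (A.6) to these points with $\rho=e$, $r=|I|\ge n/2$, and $B\to\infty$ slowly.

In both cases, (A.10) and (A.11) give $\sup_w|\mathcal C(w)-2J\{X\widehat\beta(w)\}|=o_p(n)$. By (2), this proves (8). The statement about the ratio follows at once. ∎

### A.4. Proof of Theorem 3

Work on the same event. The first-order condition for $\widehat w_\lambda$ gives

$$
2D\{X\widehat\beta(w),X\widehat\beta(\widehat w_\lambda)\}\le\mathcal G_\lambda(w)-\mathcal G_\lambda(\widehat w_\lambda).
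$$

By (A.9), for every $\lambda$ and $w$,

$$
\mathcal G_\lambda(w)\le\min\mathcal G_\lambda+\varepsilon n\quad\Longrightarrow\quad|\mathrm{KL}(w)-\mathrm{KL}(\widehat w_\lambda)|\le2n\omega(\varepsilon). \tag{A.12}
$$

By (A.10) for $L$, criterion (3) and its main-sample version differ by $o(n)$, uniformly in $w$ and $\lambda$. So (A.12) gives $\sup_\lambda|\mathrm{KL}(\check w_\lambda)-\mathrm{KL}(\widehat w_\lambda)|=o(n)$.

The $|\Lambda_n|$ vectors $\check\beta(\check w_\lambda)$, $\lambda\in\Lambda_n$, are functions of the main sample. Apply the argument following (A.11) to them in place of the $\check\beta_{(s)}$. Under C.2(b), they are convex combinations of sparse vectors in the ball of radius $R$, so the bound for the term in $e$ still applies. We obtain

$$
\max_{\lambda\in\Lambda_n}\big|\mathcal C(\check w_\lambda)-2J\{X\widehat\beta(\widehat w_\lambda)\}\big|=o_p(n).
$$

This proves (9) with the infimum restricted to $\Lambda_n$.

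To remove the restriction, subtract $\lambda\min_sk_s$ from $\mathcal G_\lambda$, which changes no minimizer. Let $V(\lambda)$ be the resulting minimum. The criterion is now nonnegative and nondecreasing in $\lambda$, and $V(\lambda)\le Cn$ with $C$ depending on $M$. Given $\lambda$, let $\lambda'$ be the largest grid point not exceeding it. There are three cases.

- If $\lambda'=0$, then $\lambda=O(n^{-2})$ and $V(\lambda)\le V(0)+\lambda k$.
- If $\lambda'$ is positive and is not the largest grid point, then $V(\lambda)\le\exp(1/\log n)V(\lambda')$.
- If $\lambda'$ is the largest grid point, then it has order $n^2$. Model sizes are integers, so $\widehat w_{\lambda'}$ puts weight $O(1/n)$ on models of nonminimal size. Moving that weight to a model of minimal size changes $L$ by $O(1)$. Hence $V(\lambda)\le V(\lambda')+O(1)$.

In every case, $\mathcal G_{\lambda'}(\widehat w_\lambda)\le V(\lambda)\le V(\lambda')+o(n)$, uniformly in $\lambda$. Now (A.12) gives $\mathrm{KL}(\widehat w_{\lambda'})\le\mathrm{KL}(\widehat w_\lambda)+o(n)$. ∎

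### A.5. Proof of Theorem 4

We use three published results.

- The singular values of an $n\times k$ standard Gaussian matrix lie in $[n^{1/2}-k^{1/2}-o_p(n^{1/2}),\ n^{1/2}+k^{1/2}+o_p(n^{1/2})]$ (Vershynin 2018, Section 7.3).
- Let $\mathcal U$ be a set of unit vectors in $\mathbb R^n$ with Gaussian width $\mathsf w=E\sup_{u\in\mathcal U}g^{\mathrm T}u$, where $g\sim N(0,I_n)$. Let $Z$ be an $n\times\ell$ standard Gaussian matrix. If $\ell^{1/2}-\mathsf w\ge cn^{1/2}$ for a constant $c>0$, then with probability tending to one no $u\in\mathcal U$ satisfies $Z^{\mathrm T}u=0$ (Gordon 1988).
- If the responses are fair coins independent of a standard Gaussian design with $k/n\to\rho'\in(0,1/2)$, then with probability tending to one the logistic MLE exists and has norm at most a constant depending on $\rho'$ (Sur, Chen, and Candès 2019).

All statements below hold with probability tending to one.

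**Preliminary bounds.** Let $X$ be standard Gaussian with $k\le3n/4$. For a unit vector $u$, we have $g^{\mathrm T}u\le3|u|_1+\|(|g|-3)_+\|$. So the unit vectors with $|u|_1\le0.1n^{1/2}$ have width at most $0.4n^{1/2}$. The column space of $X$ is distributed as the kernel of $Z^{\mathrm T}$ with $\ell=n-k\ge n/4$, so it contains none of them. Together with the singular value bounds, this gives, with $c_1=0.01$,

$$
\|Xu\|\le2n^{1/2}\|u\|,\qquad|Xu|_1\ge c_1n\|u\|\qquad\text{for all }u .
$$

Let $\tau=23/c_1$. If $\|\beta\|,\|\beta'\|\le2$, then the set $G=\{i:|x_i^{\mathrm T}\beta|\le\tau,\ |x_i^{\mathrm T}\beta'|\le\tau\}$ omits at most $32n/\tau^2\le c_1^2n/16$ indices. By Cauchy–Schwarz,

$$
\sum_{i\in G}|x_i^{\mathrm T}u|\ge c_1n\|u\|/2\qquad\text{for all }u. \tag{A.13}
$$

Suppose that the true coefficient vector $\beta^*$ has norm at most one. The loss of $\beta^*+u$ is $2D\{X(\beta^*+u),X\beta^*\}$. Use (A.13) when $\|u\|\le1$, and convexity otherwise. With $c_2=b''(\tau)c_1^2/4$, this gives

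$$
2D\{X(\beta^*+u),X\beta^*\}\ge c_2n\min(\|u\|^2,\|u\|). \tag{A.14}
$$

Now consider a model of size $\lfloor\rho n\rfloor$ that contains $\beta^*$, where $\rho<c_2^2/16$. Let $\Pi$ be the projection onto its columns. Given $X$, the variable $\|\Pi(y-\mu)\|^2$ has mean at most $\rho n/4$ and variance $O(n)$, so it is at most $\rho n$. Any $\beta^*+u$ in the model whose likelihood is at least that of $\beta^*$ has loss at most $2(y-\mu)^{\mathrm T}Xu\le4n\rho^{1/2}\|u\|$. By (A.14), $\|u\|\le4\rho^{1/2}/c_2<1$. Thus the ordinary MLE $\widehat\beta$ exists and satisfies

$$
\|\widehat\beta-\beta^*\|<1,\qquad 2D(X\widehat\beta,X\beta^*)\le16\rho n/c_2. \tag{A.15}
$$

**The example.** Fix $\rho<c_2^2/16$ with $16\rho/c_2\le\varepsilon$. Model 1 is empty. Model 2 has $k_2=\lfloor\rho n\rfloor$ covariates and supports the unit vector $\beta^*$. Model 3 has $k_3=\lfloor\rho'n\rfloor$ other covariates, where $\rho'<1/2$ is chosen below. Take $R$ large enough to contain the MLEs. By (A.15), $\inf_w\mathrm{KL}(w)\le\varepsilon n$.

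We claim that, for any $A>0$, we have $\|\widehat\beta_{(3)}\|>A$ if $\rho'$ is close enough to $1/2$. Multiply the $i$th row of the design of model 3 by $2y_i-1$. The resulting matrix $Z$ is standard Gaussian. Put $m_i=(2y_i-1)x_i^{\mathrm T}\widehat\beta_{(3)}$. The score equation is $Z^{\mathrm T}q=0$, where $q_i=b'(-m_i)$.

If $\|\widehat\beta_{(3)}\|\le A$, then $q\in[0,1]^n$ has at least $3n/4$ entries no smaller than $b'(-4A)$. Let $c_3>0$ satisfy $P(g_1\le-c_3)=3/8$. Every such $q$ satisfies

$$
g^{\mathrm T}q/\|q\|\le\|g_+\|-b'(-4A)\,c_3\,n^{-1/2}\big(\#\{i:g_i\le-c_3\}-n/4\big).
$$

So these vectors, once normalized, have width at most $n^{1/2}\{2^{-1/2}-c_3b'(-4A)/8\}$. Gordon's theorem excludes them when $\rho'^{1/2}$ exceeds the quantity in braces. This proves the claim.

Set $c_0=c_2/4$, and suppose that $w=\widehat w_\lambda$ has $\mathrm{KL}(w)<c_0n$ for some $\lambda\ge0$. By (A.14), $\|\widehat\beta(w)-\beta^*\|<1/2$. Hence $w_2>0$ and $\|\widehat\beta(w)\|\le2$. Let $\widehat\epsilon=y-b'\{X\widehat\beta(w)\}$. The partial derivatives of (3) are

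$$
\partial_s=\lambda k_s-2\widehat\epsilon^{\,\mathrm T}X\widehat\beta_{(s)}.
$$

Since $w_2>0$, optimality gives $\partial_2\le\partial_1=0$ and $\partial_2\le\partial_3$. Also $|\widehat\epsilon^{\,\mathrm T}X\widehat\beta_{(2)}|\le4n$. Therefore $\lambda k_2\le8n$, and for large $n$,

$$
\widehat\epsilon^{\,\mathrm T}X\widehat\beta_{(3)}\le\lambda k_3/2+4n\le4n(1+1/\rho).
$$

On the other hand, $\sum_i\max(-m_i,0)\le L(X\widehat\beta_{(3)})\le n\log2$. Apply (A.13) with $\beta=\beta'=\widehat\beta(w)$, noting that $|\widehat\epsilon_i|\ge b'(-\tau)$ on $G$. This gives

$$
\widehat\epsilon^{\,\mathrm T}X\widehat\beta_{(3)}=\sum_i|\widehat\epsilon_i|m_i\ge b'(-\tau)c_1An/2-2n\log2 .
$$

The two bounds contradict each other once $A$ is large enough in terms of $\rho$. The events used do not depend on $\lambda$, so the theorem follows. ∎

### A.6. Proof of Theorem 5

Constants here depend only on $K$ and $d$. Let $X^{(0)}$ be the fixed-effects design of $j$ observations. A $1/2$-net of the unit sphere in $\mathbb R^p$ with at most $5^p$ points gives

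$$
E\exp\{\|X^{(0)}\|^2/(4K^2)\}\le5^p2^j. \tag{A.16}
$$

Taking $j=1$ shows that $\|x^{(0)}\|^2\le Cn$ outside an event of probability $e^{-n}$. Condition each observation on this bound. The law of the sample changes by at most $ne^{-n}$ in total variation, while $K$ and $\Delta_n$ increase by at most a constant factor. Theorems 2 and 3 are statements in probability, so it suffices to verify C.1 for the conditioned law. We do so for each block of (11), up to constants.

The block $x^{(0)}$ satisfies (i) and (ii) because it is sub-Gaussian. It satisfies (iii) by (A.16) with $j=n$.

Consider a block $x^{(l)}=m^{1/2}ze_g$, dropping the index $l$. It has $\|x^{(l)}\|^2\le K^3n$ and $E(u^{\mathrm T}x^{(l)})^2\le K^3\|u\|^2$. If $|f|\le1$, every coordinate of $E(x^{(l)}f)$ is at most $K^2m^{-1/2}$ in absolute value. Hence $|x^{(l)\mathrm T}E(x^{(l)}f)|\le K^3$, which gives (ii).

Let $N_j$ be the size of cluster $j$. For $\|u\|\le1$, Hölder's inequality gives

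$$
\frac1n\sum_i|u^{\mathrm T}x_i^{(l)}|^{3/2}\le\frac{K^{3/2}m^{3/4}}n\sum_jN_j|u_j|^{3/2}\le\frac{K^{3/2}m^{3/4}}n\Big(\sum_jN_j^4\Big)^{1/4}.
$$

Each $N_j$ is binomial with mean at most $Kn/m$, and $Kn/m\ge1$. So $EN_j^4\le C(n/m)^4$, which gives (iii).

Summing over the $d+1$ blocks and taking $c$ small yields C.1. The last assertion of the theorem follows from (12). ∎

### A.7. Proof of Theorem 6

(a) Let $k=\lfloor n/2\rfloor$ and $\ell=\lfloor\rho n\rfloor$, with $\rho$ small. By Lemma 4.10 of Massart (2007), there are $S$ subsets of size $\ell$ whose pairwise symmetric differences have size at least $\ell/2$, with

$$
0.2\,\ell\log(k/\ell)\le\log S\le\ell\log(3k/\ell).
$$

Take these as the candidates. For small $\rho$ and large $n$, we have $0.1\rho n\log(1/\rho)\le\log S\le\varepsilon n$.

Put $\sigma^2=\rho\log(1/\rho)/5$. Let $\beta^{(s)}$ equal $\sigma\ell^{-1/2}$ on the $s$th subset and zero elsewhere. These vectors are at least $\sigma/\sqrt2$ apart. The KL divergence from the law of the data under $\beta^{(s)}$ to its law under $\beta=0$ is at most $n\sigma^2/8\le(\log S)/4$.

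By Fano's inequality, any estimator has error at least $\sigma/\sqrt8$ with probability at least $3/4-o(1)$ under some $\beta^{(s)}$. By (A.14), its loss is then at least $c_2\sigma^2n/8$, outside an event of vanishing probability. By (A.15), the $s$th candidate has loss at most $16\rho n/c_2$. For small $\rho$, the first quantity is more than twice the second, so (8) fails.

(b) Let $k=\lfloor\rho n\rfloor$ with $\rho<c_2^2/16$. Take the empty and the full model. Write $\widehat\theta$ for the fitted vector of the full model and $\widehat w\in[0,1]$ for the weight it receives.

First let $\mu\equiv1/2$, so that the best loss is zero. If (8) fails here, we are done. Otherwise (A.14) gives $|\widehat w\widehat\theta|_1=o_p(n)$. By (A.15), with probability tending to one the full fit is the ordinary MLE and $\|\widehat\theta\|^2\le4n$. Put $z=y-1/2$, and let $\Pi$ project onto the columns of $X$. Since $0\le D(\theta,0)\le\|\theta\|^2/8$,

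$$
z^{\mathrm T}\widehat\theta\ge L(0)-L(\widehat\theta)\ge L(0)-L(4\Pi z)\ge2\|\Pi z\|^2=\rho n/2+o_p(n).
$$

Now partition $\mathbb R^k$ into $n^3$ equiprobable cells. Let $\mu=1/2\pm1/4$, with an independent fair sign on each cell. With probability at least $1-1/n$, the $x_i$ fall in distinct cells. On that event the data have the same law as before, so the preceding statements about $\widehat\theta$ and $\widehat w$ remain true. In particular, $J(\widehat w\widehat\theta)-J(0)=o_p(n)$.

Given the data and that event, the variables $\mu_i-1/2$ are independent with means $z_i/4$. Hence $(\mu-1/2)^{\mathrm T}\widehat\theta\ge\rho n/8-o_p(n)$. At $w=\rho/8$,

$$
J(w\widehat\theta)-J(0)\le w^2\|\widehat\theta\|^2/8-w(\mu-1/2)^{\mathrm T}\widehat\theta\le-\rho^2n/128+o_p(n).
$$

So the excess loss of $\widehat w$ is at least $\rho^2n/100$ with probability tending to one under the random signs. The same then holds for some sequence of fixed signs. ∎
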